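\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}

\begin{document}

\title{Feedback Loops and Clustered Analogy-Based\\ Expectation Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players sort games into analogy classes by K-means clustering of a
one-dimensional statistic of others' behavior, and respond continuously to
their expectations. We relate Clustered Analogy-Based Expectation Equilibria
with one partition per player to the feedback loops among expectations. With
monotone responses, an atomless prior and data of full support, a locally
clustered equilibrium exists whenever no loop is negative. In smooth monotone
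two-player environments with one full-range shock and at least two distinct
prototypes per player, opposed responses rule out every finite mixture of
partitions, whereas complements and substitutes alike yield a continuum of
locally clustered equilibria, some of which stay away from rational
expectations however many classes are allowed. Under global clustering, a
family of smooth interactions between distinct players guarantees existence
for all priors, intercepts and intensities if and only if it has a potential,
with fixed weights, on each strongly connected group of players. In
particular, the linear substitutes environment of Jehiel and Weber (2025) is
not self-repelling once the two players may categorize differently.

\medskip
\noindent\textbf{Keywords}: Analogy-based Expectation Equilibrium, K-means
clustering, feedback loops, potential games.\\
\textbf{JEL Classification Numbers:} C72, D83, D90
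\end{abstract}

\section{Introduction}

People who face many strategic situations form their expectations category by
category. If the categories are fitted to observed behavior, they help to
generate the data they are meant to summarize. It is then unclear whether a
society can settle on a categorization at all, and whether its members would
come to hold rational expectations if they could afford more categories.

Jehiel and Weber (2025), henceforth JW, provide a framework for these
questions. In their clustered analogy-based expectation equilibrium (CABEE),
each player best-responds to the average behavior in each of his analogy
classes, and the classes solve the K-means problem for the resulting data,
either locally or globally. JW find that some environments are
\emph{self-attractive}, in that many partitions confirm themselves. Others are
\emph{self-repelling}: no profile of partitions confirms itself, so that
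subjects in the same role must categorize differently. Their applications
associate the first case with strategic complements and the second with
strategic substitutes, but they give no general criterion.

In this paper we provide criteria, and they draw the line elsewhere. We
consider any number of players. Each predicts a one-dimensional statistic of
others' behavior, measures errors by squared distance, and has a unique best
response that is continuous in his expectation. When responses are monotone,
the effect of one player's expectation on another player's data has a sign, and
so does every loop of such effects. In a two-player game the loop is positive
under complements, and it is also positive under substitutes. It is negative
when one player follows his opponent while the other moves away.

Our first result is that a locally clustered equilibrium with one partition per
player exists whenever no loop is negative, provided the prior is atomless and
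the data have full support (Theorem \ref{T1}). No linearity, symmetry or
ordering of the games is required, and every player uses all his classes, with
distinct prototypes.

Our main result concerns \emph{rich} environments. These are smooth monotone
environments in which each player's statistic is moved over its whole range by
a shock of its own. With at least two distinct prototypes per player, there are
three regimes (Theorem \ref{T2}). Without loops, all locally clustered
equilibria converge to Nash equilibrium as the numbers of classes grow. If
there are loops, all positive and each involving at least two players, there is
a continuum of locally clustered equilibria. Moreover, some of them have
prediction errors bounded away from zero \emph{uniformly in the numbers of
classes}. Thus positive feedback, however weak, can prevent additional memory
from delivering rational expectations. Finally, if some negative loop has no
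chord, no equilibrium can be built from finitely many partitions. For
two-player games these regimes are exhaustive.

For global clustering we obtain an exact condition. Take a family of smooth
interactions in which no player's statistic depends on his own expectation. It
guarantees existence for all priors, intercepts and intensities of interaction
if and only if players on a common loop affect one another reciprocally, up to
fixed positive weights (Theorem \ref{T3}).

The linear duopolies studied by JW are reciprocal. Hence they admit a globally
clustered equilibrium with one partition per player even under strategic
substitutes. The non-existence result of JW (their Proposition 9) is correct,
but it assumes that both players use the same partition, and this turns a
positive loop of length two into a negative loop of length one. Substitutes
force the two roles to categorize differently. They need not create
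heterogeneity within a role.

Section 2 contains the model and the three theorems, Section 3 applies them,
and Section 4 concludes. The theorems are proved in the Appendix.

\subsection{Related Literature}

The solution concept is that of JW, who build on Jehiel (2005). For finite
environments JW prove existence with distributions over partitions. Apart from
cases with dominant strategies or enough classes for exact prediction, their
existence results with single partitions concern symmetric games with linear
best responses. They observe there that complementarity leaves slack in the
local clustering conditions, which is the starting point of our analysis of
positive loops. Spiegler and Waizmann (2026) also let players predict a scalar
statistic, with partitions chosen by cross-validation on noisy samples. They
find asymmetric equilibria in a Cournot example in which only the finest and
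the coarsest partitions are available. Mani, Varshney and Pentland (2020) prove
existence in a network game of quantizer design, assuming that the endogenous
data have log-concave densities. In our setting the density of the data is in
general discontinuous. That negative feedback favors heterogeneous predictors,
and that complementarity carries over to information choice, are themes of
Branch and Evans (2006) and Hellwig and Veldkamp (2009), respectively.

Several of our tools are known. Signed loops were related to steady states by
Thomas (1981). A discrete system without negative loops has a fixed point
(Aracena (2008), Richard (2010)), which for monotone systems follows from
Harary (1953) and Tarski (1955). Volpe (2026) uses a similar condition in
discrete choice, and reversing one duopolist's order goes back at least to
Vives (1990). Regions of shocks with no solution or several solutions are
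familiar from the econometrics of discrete games (Tamer (2003)). We apply these
ideas to one game at a time, with prototypes held fixed. What we add is the
determination of the prototypes, which tie all games together, and the analysis
of their spacing. Geometrically growing intervals arise for a different reason
in cheap talk (Alonso, Dessein and Matouschek (2008)).

The sufficiency part of Theorem \ref{T3} adapts the potential arguments of
Monderer and Shapley (1996) and Dubey, Haimanko and Zapechelnyuk (2006). Its
necessity part is in the spirit of Gopalakrishnan, Marden and Wierman (2014)
and Kleer and Sch\"afer (2020), who build counterexamples from cycles with
inconsistent weights in other classes of games.

\section{Theoretical setup}

\subsection{Strategic environment}

Games $\omega$ are drawn from a probability space $(\Omega,p)$ and observed by
players $i=1,\dots,n$. Player $i$ needs to predict a statistic of others'
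behavior. It lies in a compact interval $X$, which we normalize to $[0,1]$. If
players best-respond in game $\omega$ to the expectations
$b=(b_1,\dots,b_n)\in X^n$, this statistic equals $F_i(\omega,b)\in X$. We
assume that $F$ is measurable in $\omega$ and continuous in $b$, and call
$(\Omega,p,F)$ an \emph{environment}. Nash equilibria of game $\omega$
correspond to fixed points of $F(\omega,\cdot)$, which we call \emph{Nash
expectations}.

In a two-player game with real actions, each player predicts the other's
action, so
\[
F_1(\omega,b)=BR_2(\omega,b_2),\qquad F_2(\omega,b)=BR_1(\omega,b_1).
\]
In an oligopoly the statistic may be the total output of the rivals. Symmetric
equilibria of a symmetric two-player game are described by $n=1$ and
$F(\omega,b)=BR(\omega,b)$.

\subsection{Clustered analogy-based expectation equilibrium}

An \emph{expectation} of player $i$ is a measurable map $\beta_i:\Omega\to X$
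with finitely many values, each taken with positive probability. Its values are
the \emph{prototypes} and its level sets are the \emph{analogy classes}. We
identify maps that agree almost surely. Player $i$ is allowed $K_i$ classes,
and we write $K=(K_1,\dots,K_n)$.

\begin{definition}\label{D1}
Given data $y_i:\Omega\to X$, an expectation $\beta_i$ is locally clustered if
\begin{enumerate}
\item[(i)] it is consistent: $E[y_i\mid\beta_i]=\beta_i$;
\item[(ii)] almost surely, $\beta_i(\omega)$ is a prototype nearest to
$y_i(\omega)$;
\item[(iii)] it has $K_i$ prototypes, or it has fewer and $\beta_i=y_i$.
\end{enumerate}
It is globally clustered if it minimizes $E(y_i-\gamma)^2$ among measurable
maps $\gamma$ with at most $K_i$ values.
\end{definition}

These are the notions of JW for the squared distance, except that (iii) counts
classes with the same prototype as one.\footnote{Some such convention is needed
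with an atomless prior. Otherwise one could cut $\Omega$ into $K_i$ classes
with identical means, and (ii) would hold trivially.}

\begin{lemma}\label{L1}
A globally clustered expectation is locally clustered. If $\Omega$ is finite,
it puts any two games with positive probability and equal data in the same
class.
\end{lemma}

\noindent\textbf{Proof.} If (i), (ii) or (iii) fails, the error is reduced by
moving a prototype, reassigning games or splitting a class, respectively. If
two games with equal data have different prototypes, the data point is midway
between them. Moving the first game to the class of the second then gives
another minimizer, which violates (i). \textbf{Q.E.D.}

\begin{definition}
A profile $\beta$ is a locally (resp.\ globally) CABEE if each $\beta_i$ is
locally (resp.\ globally) clustered given
$y_i(\omega)=F_i(\omega,\beta(\omega))$.
\end{definition}

A CABEE thus has one partition per player. More generally, role $i$ may be
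filled by a population holding finitely many expectations $\beta_i^a$ in
positive shares $\lambda_i^a$. Under random matching the data are
\[
y_i(\omega)=\sum_{a_1,\dots,a_n}\lambda_1^{a_1}\cdots\lambda_n^{a_n}\,
F_i\big(\omega,\beta_1^{a_1}(\omega),\dots,\beta_n^{a_n}(\omega)\big).
\]
If every $\beta_i^a$ is clustered given $y_i$, we have a \emph{clustered
distributional equilibrium with finite support}.

\subsection{Feedback loops}

Consider a directed graph on the players in which every arc has a sign. An
environment \emph{fits} the graph if, for all $\omega$, $F_i(\omega,b)$ is
nondecreasing in $b_j$ when $j\to i$ is a positive arc, nonincreasing when it
is a negative arc, and independent of $b_j$ when there is no such arc.

A \emph{loop} is a directed cycle that visits no player twice, and an arc
$i\to i$ is a loop of length one. The sign of a loop is the product of the
signs of its arcs. A loop is \emph{chordless} if the graph has no other arc
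among its players. \emph{Components} are strongly connected components, listed
so that arcs between them go from earlier to later ones.

A \emph{grid} $Z$ consists of a finite nonempty set $Z_i\subset X$ for each
player. Midpoints of consecutive points of $Z_i$ are \emph{cutoffs}. Let
$q_i(x)$ be the point of $Z_i$ nearest to $x$, the larger one in case of a tie.
A \emph{$Z$-solution} of game $\omega$ is a profile $b\in\prod_iZ_i$ such that
each $b_i$ is a point of $Z_i$ nearest to $F_i(\omega,b)$. A CABEE must select
a solution for its own grid of prototypes in almost every game.

\begin{lemma}\label{L2}
If the environment fits a graph without negative loops, every game has a
$Z$-solution for every grid $Z$.
\end{lemma}

\noindent\textbf{Proof.} Closed walks decompose into loops, so they are
positive. Fix a root in each component. All walks from the root to a given
member $j$ have the same sign, because they can be closed by a common walk.
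Reverse the order on $X$ for player $j$ if this sign is negative. All arcs
within components are then positive. Now treat the components in turn. Given
the earlier coordinates, $(q_i\circ F_i)_{i\in\C}$ is a nondecreasing map on
the finite lattice $\prod_{i\in\C}Z_i$ of the current component $\C$. By
Tarski's theorem it has a greatest fixed point, which we choose.
\textbf{Q.E.D.}

\medskip
We call the solution so constructed the \emph{highest solution}.

\subsection{Local clustering}

An environment has \emph{full support} if, for every grid $Z$ and every
measurable selection $b(\omega)$ of $Z$-solutions, each $F_i(\omega,b(\omega))$
falls in every nonempty open subinterval of $X$ with positive probability. This
holds, for instance, if there is a set of games, of arbitrarily small positive
probability, in which players have dominant strategies and over which every
statistic has support $X$.

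\begin{theorem}\label{T1}
Suppose that $p$ is atomless and that the environment has full support and fits
a graph without negative loops. Then for every $K$ there is a locally CABEE in
which each player $i$ has exactly $K_i$ prototypes.
\end{theorem}

Tarski's theorem does not apply to the whole problem, since raising a prototype
raises a cutoff and thereby lowers the expectation in some games. We use it
only game by game. The atomless prior convexifies the set of average errors
that a grid can generate, and a fixed point argument on grids makes these
errors vanish. Full support keeps the prototypes apart.

We can say much more when games differ in enough ways.

\begin{definition}
An environment is rich if:
\begin{enumerate}
\item[(i)] games are vectors $\theta\in[0,1]^n$, drawn from a strictly positive
Lipschitz density $f$;
\item[(ii)] $F_i=F_i(\theta_i,b)$ is twice continuously differentiable on
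$[0,1]\times X^n$, with $\partial F_i/\partial\theta_i>0$, $F_i(0,b)=0$ and
$F_i(1,b)=1$;
\item[(iii)] on $(0,1)\times X^n$, each
$\partial_jF_i\equiv\partial F_i/\partial b_j$ is everywhere positive,
everywhere negative or everywhere zero.
\end{enumerate}
The graph of the environment has an arc $j\to i$, with the sign of
$\partial_jF_i$, whenever this derivative is not zero.
\end{definition}

Condition (ii) says that each statistic has its own shock, and that extreme
shocks override expectations. Shocks may be correlated. An example is
\begin{equation}\label{quad}
F_i(\theta_i,b)=\theta_i+\mu\,\theta_i(1-\theta_i)\sum_jW_{ij}b_j,
\qquad \mu>0,\quad \mu\sum_j|W_{ij}|<1 .
\end{equation}

\begin{theorem}\label{T2}
Consider a rich environment, and let $K_i\ge2$ for all $i$. The constants
$\bar c,\underline c>0$ below depend on the environment but not on $K$.
\begin{enumerate}
\item[(a)] Suppose there is no loop. Then a locally CABEE exists. In every
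locally CABEE, expectations are almost surely within $\bar c/\min_iK_i$ of the
unique Nash expectations.
\item[(b)] Suppose there is a loop, and all loops are positive and have length
at least two. Then for every $K$ there is a continuum of locally CABEE. For
every $K$, one of them satisfies
\[
\max_iE(y_i-\beta_i)^2\ge\underline c
\qquad\text{and}\qquad
E\|\beta-b^*\|^2\ge\underline c
\]
for every measurable selection $b^*$ of Nash expectations.
\item[(c)] Suppose there is a chordless negative loop. Then there is no locally
or globally clustered distributional equilibrium with finite support. In
particular, there is no CABEE.
\end{enumerate}
\end{theorem}

For the intuition, consider games in which the data of all players on a loop
are close to cutoffs. Each of these players is then choosing between two
adjacent prototypes. If the loop is negative, they face a version of matching
pennies, and these games have no solution. If it is positive, they face a
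coordination problem, and each way of resolving it supports an equilibrium.

The persistence of errors comes from always coordinating on the highest
solution. Games near the top of a class are then lost to higher classes, so the
data thin out toward the upper cutoff. For the prototype to be the mean of its
class, it must be farther from the upper cutoff than from the lower one. But
each cutoff is equidistant from two prototypes. The widths of successive
classes therefore grow geometrically. Additional classes crowd at one end of
the range, and the top class of some player never shrinks below a fixed size.

This effect is specific to local clustering, which is all that the K-means
algorithm ensures. Under global clustering $E(y_i-\beta_i)^2\le1/(4K_i^2)$,
because an evenly spaced grid achieves this bound. Part (a) shows that local
clustering alone is not the cause. It takes a loop.

Part (c) also shows that the sign condition in Theorem \ref{T1} cannot be
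weakened. Given any graph with a negative loop, use \eqref{quad} with
$W_{ij}=\pm1$ on the arcs of that loop and $W_{ij}=0$ elsewhere. This rich
environment fits the graph and has no CABEE when all $K_i\ge2$.

\subsection{Global clustering}

Let $\G$ be a nonempty family of continuously differentiable maps
$G:X^n\to\mathbb R^n$ such that $G_i$ does not depend on $b_i$. An environment
is \emph{built from} $\G$ if
\[
F(\omega,b)=\theta(\omega)+\mu(\omega)\,G^\omega(b),\qquad
G^\omega\in\G,\quad\theta(\omega)\in\mathbb R^n,\quad\mu(\omega)\in[0,1].
\]
As in the linear application of JW, games may differ in their intercepts and in
the intensity of the interaction. Draw an arc $j\to i$ if
$\partial_jG_i(b)\ne0$ for some $G\in\G$ and some $b$. No monotonicity is
assumed here.

\begin{definition}
The family $\G$ is reciprocal if there are weights $d_1,\dots,d_n>0$ such that
$d_i\,\partial_jG_i=d_j\,\partial_iG_j$ for all $G\in\G$ and all $i,j$ in the
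same component.
\end{definition}

\begin{theorem}\label{T3}
If $\G$ is reciprocal, every environment built from $\G$ has a globally CABEE
for every $K$. If $\G$ is not reciprocal, some environment built from $\G$ with
finitely many games has no globally CABEE for some $K$ with $K_i\le n+1$ for
all $i$.
\end{theorem}

Under reciprocity, a player who lowers his prediction error raises an objective
that is common to his component, and a maximizer of this objective is an
equilibrium. Without reciprocity, influence is either opposed within some pair
or stronger in one direction around some loop. We then design games in which
each player on the loop hesitates between two partitions, and his choice is
dictated by that of his predecessor in a way that cannot close up.

\section{Applications}

\subsection{Two-player games}

With two distinct players the only possible loop is $1\to2\to1$, and it is
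chordless. Theorem \ref{T2} therefore classifies all rich two-player
environments with $K_1,K_2\ge2$:
\begin{center}
\begin{tabular}{l|l|l}
Best responses & Locally CABEE & As classes are added\\ \hline
At least one is constant in $b$ & exist & all converge to Nash\\
Both increasing & continuum & errors can persist\\
Both decreasing & continuum & errors can persist\\
One increasing, one decreasing & none & still none
\end{tabular}
\end{center}
In the terms of JW, complements and substitutes are both self-attractive.
Self-repulsion arises exactly when responses are opposed, as between an
inspector and an inspectee.

For global clustering, reciprocity with a loop requires
$d_1\partial_2G_1(b_2)=d_2\partial_1G_2(b_1)$. Best responses must be affine,
with slopes in a fixed positive ratio. Hence complementarity alone does not
guarantee a globally CABEE. It does so in symmetric games.

\begin{proposition}\label{P1}
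Suppose both players have the same best response $BR(\omega,\cdot)$, continuous
and nondecreasing for every $\omega$. For every prior and every $K_1=K_2$,
there is a symmetric globally CABEE.
\end{proposition}

\noindent\textbf{Proof.} Take $n=1$, $d_1=1$ and
$\Phi(\omega,b)=\int_0^bBR(\omega,x)\,dx$. Since $\Phi$ is convex in $b$, it
satisfies inequality \eqref{pot} in the Appendix, which is all that the
existence part of Theorem \ref{T3} uses. \textbf{Q.E.D.}

\subsection{Strategic interactions with linear best-replies}

Section 3.3 of JW studies the best responses $A+\mu B+\mu Cb$, where $0<C<1$
and the game is $\mu\in[-1,1]$. These map a sufficiently large interval
$X=[-R,R]$ into itself, so our results apply after rescaling.

\begin{proposition}\label{P2}
For every distribution of $\mu$ on $[-1,1]$ and all $K_1,K_2$, there is a
globally CABEE. Suppose further that $\mu$ has a density with support $[-1,0]$,
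that $B\ne-AC$ and that $K_1,K_2\ge2$. Then in every locally CABEE player $i$
has exactly $K_i$ classes, and the two partitions differ.
\end{proposition}

\noindent\textbf{Proof.} The environment is built from the two maps
$b\mapsto\pm(b_2,b_1)$, a reciprocal family. Existence follows from Theorem
\ref{T3}.

Under the further assumptions, suppose $\beta_j$ is constant. Since $K_j\ge2$,
it equals $y_j=A+\mu(B+C\beta_i)$. As $\mu$ is atomless, this forces
$\beta_i=-B/C$ and $\beta_j=A$. Then $\beta_i$ is constant too, so $\beta_i=A$
by the same argument, contradicting $B\ne-AC$. Each player thus has a prototype
other than $-B/C$. His opponent's data then take infinitely many values, so the
opponent uses all his classes.

Suppose the partitions coincide. On a class where $\mu$ has mean $m$,
consistency gives $(\beta_1-\beta_2)(1+mC)=0$. So the players share prototypes
$z_1<z_2<\cdots$. Let $I_k$ be the closed set of $\mu$ for which $z_k$ is a
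prototype nearest to $A+\mu(B+Cz_k)$. These sets cover almost all of $(-1,0)$,
hence all of it. They are disjoint on $(-1,0)$, because $A+\mu(B+Cz)$ is
strictly decreasing in $z$ there. By connectedness only one of them meets
$(-1,0)$, a contradiction. \textbf{Q.E.D.}

\medskip
An example with a constant slope shows how the players avoid the obstruction.

\medskip
\noindent\textbf{Example 1.} Let $BR(\theta,b)=\theta-\frac38b$, with $\theta$
uniform on $[-1,1]$ and $K_1=K_2=2$. Player 1 expects $-0.48$ if $\theta<-0.2$
and $0.32$ otherwise. Player 2 expects $-0.32$ if $\theta<0.2$ and $0.48$
otherwise. Player 2 then plays $\theta+0.12$ below $0.2$ and $\theta-0.18$
above. On the classes of player 1 this action averages $-0.48$ and $0.32$, and
it is below his cutoff $-0.08$ exactly when $\theta<-0.2$. The situation of
player 2 is the mirror image, so we have a locally CABEE. Each player's action
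jumps down at his own class boundary, but the boundaries are staggered and the
jump stays inside a class of the opponent.

\subsection{Networks}

With three or more players a negative loop may have chords. This is the case
when three firms produce substitutes. If their responses are linear and
reciprocal, Theorem \ref{T3} still gives an equilibrium. In the family
\eqref{quad}, however, signs decide the matter for almost every interaction
matrix.

\begin{proposition}\label{P3}
Let $F$ be given by \eqref{quad}, with $\theta$ uniform. Suppose that $W$ has
zero diagonal, nonzero entries elsewhere, and
$|W_{ij}W_{jk}W_{ki}|\ne|W_{ji}W_{kj}W_{ik}|$ for all distinct $i,j,k$. If
there is no negative loop, a locally CABEE exists for all $K$ and all
admissible $\mu$. If there is a negative loop, there is a $K$ for which no
locally CABEE exists for any sufficiently small $\mu>0$.
\end{proposition}

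\noindent\textbf{Proof.} The first claim follows from Theorem \ref{T1}, since
the environment has full support (Step 1 in the proof of Theorem \ref{T2}). If
$W_{ij}W_{ji}<0$ for some pair, the second follows from Theorem \ref{T2}(c).

Otherwise signs are symmetric. If all triangles were positive, the sign of
$W_{ij}$ would have the form $s_is_j$ and all loops would be positive. So some
triangle is negative, and we label it so that
$|W_{21}W_{32}W_{13}|>|W_{23}W_{31}W_{12}|$. We can then choose $K$, with all
$K_i\ge2$, such that
\[
\frac{|W_{21}|}{K_1}>\frac{|W_{23}|}{K_3},\qquad
\frac{|W_{32}|}{K_2}>\frac{|W_{31}|}{K_1},\qquad
\frac{|W_{13}|}{K_3}>\frac{|W_{12}|}{K_2}.
\]
Suppose equilibria exist along a sequence $\mu\to0$, with convergent
prototypes. Since $y_i\to\theta_i$ uniformly, each limit prototype is the
midpoint of its limit interval. The limit grid is therefore evenly spaced, and
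the gap $\Delta_i$ between the two lowest prototypes tends to $1/K_i$. Let
$t_i$ be the cutoff between them.

Choose a game in which $\theta_l<1$ is so large for $l>3$ that any solution
gives these players their top prototypes. For $i\le3$, choose $\theta_i$ so
that $F_i=t_i$ when in addition $b_j=t_j$ for $j\le3$. For small $\mu$, any
solution has $F_i=t_i+O(\mu)$, so $b_i=t_i+s_i\Delta_i/2$ with $s_i=\pm1$. Then
\[
F_i-t_i=\tfrac12\mu\,\theta_i(1-\theta_i)\sum_{j\le3}W_{ij}\Delta_js_j
\]
has the strict sign of $W_{i,i-1}s_{i-1}$, with indices modulo 3. This sign
must be $s_i$, which is impossible around a negative triangle. The games that
have a solution form a closed set, so an open set of games has none. This is a
contradiction. \textbf{Q.E.D.}

\section{Conclusion}

For rich two-player environments with one-dimensional data, the sign of the
feedback loop determines whether analogy partitions are self-attractive or
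self-repelling under local clustering. A negative loop excludes every finite
mixture of partitions. A positive loop, whether it comes from complements or
from substitutes, sustains a continuum of equilibria and can keep expectations
coarse no matter how many classes are available. Under global clustering, a
guarantee of existence across priors, intercepts and intensities is equivalent
to reciprocity.

Three questions remain open. We have not classified every rich environment
whose negative loops all have chords. Theorem \ref{T3} concerns families of
environments, and does not say whether a given non-reciprocal environment has a
globally CABEE. Finally, our arguments for local clustering use the order on
the line, and it would be useful to know what replaces it when players cluster
vectors of frequencies.

\section*{Appendix}

\noindent\textbf{Proof of Theorem \ref{T1}.}

\medskip
\noindent\emph{Step 1: average errors.} Let $\mathcal Z$ be the polytope of
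vectors $z$ with $0\le z_{i1}\le\dots\le z_{iK_i}\le1$ for all $i$. Put
$t_{i0}=0$, $t_{iK_i}=1$ and $t_{ik}=(z_{ik}+z_{i,k+1})/2$ otherwise. For a
profile of indices $\kappa$, let $z_\kappa=(z_{i\kappa_i})_i$ and
\[
\Gamma(\omega,z)=\{\kappa:\ t_{i,\kappa_i-1}\le F_i(\omega,z_\kappa)\le
t_{i\kappa_i}\text{ for all }i\}.
\]
The intervals $[t_{i,k-1},t_{ik}]$ with $z_{ik}=x$ together form the set of
points of $X$ to which $x$ is nearest. So the profiles $z_\kappa$ with
$\kappa\in\Gamma(\omega,z)$ are exactly the solutions for the grid defined by
$z$, and $\Gamma$ is nonempty by Lemma \ref{L2}. Let $e(\omega,z,\kappa)$ be
the vector with coordinates
\[
e_{ik}=\big(F_i(\omega,z_\kappa)-z_{ik}\big)\mathbf 1\{\kappa_i=k\},
\]
and let $R(z)$ be the set of vectors $E\,e(\omega,z,\kappa(\omega))$ over
measurable selections $\kappa(\omega)\in\Gamma(\omega,z)$. It is nonempty,
since we may select the lexicographically first element.

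By Dvoretzky, Wald and Wolfowitz (1951), on an atomless space a measurable
lottery over a finite set can be replaced by a measurable pure choice without
changing the expectations of finitely many given bounded functions of the state
and the choice. Apply this to $e$ and to
$\mathbf 1\{\kappa\notin\Gamma(\omega,z)\}$. It shows that $R(z)$ is also the
set of vectors $E\sum_\kappa\pi_\kappa(\omega)e(\omega,z,\kappa)$ over
lotteries $\pi(\omega)$ supported on $\Gamma(\omega,z)$. Hence $R(z)$ is
convex.

The graph of $R$ is closed. Let $z^m\to z$, with lotteries $\pi^m$, and pass to
a subsequence along which $\pi^m\to\pi$ weakly in $L^2$. If
$\kappa\notin\Gamma(\omega,z)$, then $\pi^m_\kappa(\omega)=0$ for large $m$. So
$\pi$ is almost surely supported on $\Gamma(\omega,z)$. Moreover
$e(\cdot,z^m,\kappa)\to e(\cdot,z,\kappa)$ in $L^2$ by bounded convergence. The
expectations thus converge to an element of $R(z)$.

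\medskip
\noindent\emph{Step 2: a fixed point.} Apply Kakutani's theorem on
$\mathcal Z\times[-1,1]^{\sum_iK_i}$ to
\[
(z,\xi)\mapsto\Big(\arg\max_{z'\in\mathcal Z}\xi\cdot z'\Big)\times R(z).
\]
We get $z$ and $\xi\in R(z)$ such that $\xi\cdot(z'-z)\le0$ for all
$z'\in\mathcal Z$. Let $\kappa(\omega)$ generate $\xi$, and put
$\beta(\omega)=z_{\kappa(\omega)}$ and $y(\omega)=F(\omega,\beta(\omega))$.

\medskip
\noindent\emph{Step 3: the prototypes are distinct.} Fix a player and drop his
index. Let $z_k=\dots=z_l=x$ be a maximal block of equal coordinates. Suppose
$x>0$. Then $t_{k-1}<x$, and lowering $z_k$ is feasible, so $\xi_k\ge0$. If
$t_k=x$, all games with index $k$ have $y\le x$. They include all games with
$y\in(t_{k-1},x)$, which have positive probability by full support. This would
give $\xi_k<0$. Hence $t_k>x$, which means that $k=l$ and $x<1$. Symmetrically,
$x<1$ implies $k=l$ and $x>0$.

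Thus $z$ is interior to $\mathcal Z$, and so $\xi=0$. Every class has positive
probability by full support, and $\xi=0$ is consistency. Condition (ii) of
Definition \ref{D1} holds by the definition of $\Gamma$. \textbf{Q.E.D.}

\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}.}

\medskip
\noindent\emph{Step 1: ties and support.} Suppose finitely many expectations
are in use. At each $\theta$, the data point $y_i$ is given by one of finitely
many strictly increasing functions of $\theta_i$. So $y_i$ has no atoms. It is
almost surely not a cutoff, and every clustered expectation of player $i$ has
$K_i$ prototypes.

If there is no loop of length one, the environment has full support. Indeed,
fix a grid and let $\theta_j$ be close to 1 for all $j\ne i$. Every solution
then gives each $j\ne i$ his top prototype, and $y_i$ is a fixed continuous
function of $\theta_i$ that increases from 0 to 1.

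\medskip
\noindent\emph{Step 2: games that straddle the cutoffs.} Let $\Lambda$ be a
chordless loop. Give each player finitely many grids with positive shares, each
with at least two points. Let $\bar F_i(\theta_i,y)$ be the mean of
$F_i(\theta_i,b)$ when each player $j$ independently draws a grid and sets
$b_j=q_j(y_j)$ on that grid. Fix a cutoff $t_j$ for each $j\in\Lambda$. We
claim that there is a nonempty open set $O$ of games in which:
\begin{enumerate}
\item[(O1)] for $l\notin\Lambda$, $F_l(\theta_l,b)$ exceeds all cutoffs of $l$,
whatever $b$;
\item[(O2)] if $y_l$ exceeds all cutoffs of $l$ for every $l\notin\Lambda$, and
$j\to i$ is an arc of $\Lambda$, then $\bar F_i(\theta_i,y)-t_i$ has the strict
sign of the arc when $y_j\ge t_j$, and the opposite strict sign when $y_j<t_j$.
\end{enumerate}
For (O1), take $\theta_l$ close to 1. For (O2), note that with the outsiders at
their top prototypes, $\bar F_i$ depends only on $\theta_i$ and $y_j$, because
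$\Lambda$ is chordless. It is a monotone step function of $y_j$. Let
$F^-(\theta_i)$ and $F^+(\theta_i)$ be its values just below $t_j$ and at
$t_j$. Their average runs continuously from 0 to 1, so it equals $t_i$ at some
$\theta_i\in(0,1)$. At that point $F^+-F^-$ has the strict sign of the arc. So
$F^-$ and $F^+$ lie strictly on opposite sides of $t_i$, there and in a
neighborhood. Monotonicity in $y_j$ gives (O2).

\medskip
\noindent\emph{Step 3: part (c).} A globally clustered equilibrium is locally
clustered by Lemma \ref{L1}. In a locally clustered distributional equilibrium
with finite support, Step 1 gives $y_i=\bar F_i(\theta_i,y)$ almost surely. For
almost every game in $O$ and every arc $j\to i$ of $\Lambda$, the strict sign
of $y_i-t_i$ is then the sign of the arc times the sign of $y_j-t_j$.
Multiplying around a negative loop gives a contradiction.

\medskip
From now on there is no negative loop and no loop of length one. We reverse
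orders as in Lemma \ref{L2}, replacing $\theta_i$ by $1-\theta_i$ for the
players concerned. This preserves richness and makes all arcs within components
positive. We number the players so that earlier components come first.

\medskip
\noindent\emph{Step 4: a continuum of equilibria in part (b).} With the
notation of the previous proof, let $D(z)$ be the set of games for which
$\Gamma(\theta,z)$ has at least two elements. If each player's prototypes are
distinct, then $p(D(z))>0$. To see this, take a shortest loop. It is chordless,
since a chord would close a shorter one. Apply Step 2 with one grid per player,
take a game in $O$, and fix the outsiders at their top prototypes. Composing
the maps $q_i\circ F_i$ around the loop, starting from a player $j$, gives a
nondecreasing map from $Z_j$ to itself. By (O2) it preserves each side of
$t_j$. It has a fixed point on each side, which gives two solutions.

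Fix $s\in[0,1]$. For $z\in\mathcal Z$, let $D_s(z)=D(z)\cap\{\theta_1\ge\tau\}$,
with $\tau$ chosen so that $p(D_s(z))=s\,p(D(z))$. Select the lexicographically
largest element of $\Gamma(\theta,z)$ on $D_s(z)$, and the smallest elsewhere.
Let $\xi^s(z)\in R(z)$ be the resulting vector.

The map $\xi^s$ is continuous. Fix $z$. Outside finitely many hyperplanes of
games, no $F_i(\theta_i,z_\kappa)$ equals any $t_{ik}$, and so
$\Gamma(\theta,z')=\Gamma(\theta,z)$ for $z'$ near $z$. Hence
$\epsilon\equiv p(D(z)\triangle D(z'))\to0$ as $z'\to z$. If, say,
$\tau\le\tau'$, then
\[
p\big(D(z)\cap\{\tau\le\theta_1<\tau'\}\big)\le
s\,p(D(z))-s\,p(D(z'))+\epsilon\le2\epsilon ,
\]
so $p(D_s(z)\triangle D_s(z'))\le3\epsilon$. The selections at $z$ and $z'$
thus differ with vanishing probability, and continuity follows.

Steps 2 and 3 of the previous proof, with $R(z)$ replaced by $\{\xi^s(z)\}$,
give a locally CABEE $\beta^s$. From $\beta^s$ we recover its prototypes $z$,
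and then $s$ as the probability, conditional on $D(z)$, that the largest
element is selected. So the equilibria $\beta^s$ are all different.

Recall that the greatest fixed point of a nondecreasing map lies above every
point that the map moves weakly upward. Every solution $b$ satisfies
$b_i\le q_i(F_i(\theta_i,b))$. By induction over components, the
lexicographically largest solution is therefore the highest solution. Thus
$\beta^1$ selects the highest solution for its grid.

\medskip
\noindent\emph{Step 5: the data within a class.} Let $\beta$ be a locally CABEE
that selects the highest solution for its grid. Fix a player $i$, with
component $\C$ and prototypes $z_1<\dots<z_{K_i}$. Let $t_0=0$, let
$t_1,\dots,t_{K_i-1}$ be his cutoffs, and let $t_{K_i}=1$. We call
$[t_{k-1},t_k]$ a \emph{cell}, with \emph{half-widths} $\ell_k=z_k-t_{k-1}$ and
$r_k=t_k-z_k$. Note that $\ell_{k+1}=r_k$.

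Given $\theta_{-i}$ and $x\in Z_i$, define a profile $v(x)$ as follows. Player
$i$ gets $x$. Players in earlier components get their values in the highest
solution, which do not depend on $\theta_i$. Given these, players in
$\C\setminus\{i\}$ get the greatest fixed point of
$(q_j\circ F_j)_{j\in\C\setminus\{i\}}$. Later components play no role. The
profile $v(x)$ is nondecreasing in $x$ and in $\theta_j$ for
$j\in\C\setminus\{i\}$.

If $q_i(F_i(\theta_i,v(x)))\ge x$, then $v(x)$ is moved weakly upward, so
$v(x)\le\beta(\theta)$ on $\C$. Also $\beta(\theta)\le v(\beta_i(\theta))$ on
$\C$, by the definition of $v$, so $x=\beta_i(\theta)$ satisfies that
inequality. Hence $\beta_i(\theta)$ is the largest $x$ satisfying it, and
$\beta(\theta)=v(\beta_i(\theta))$ on $\C$. It follows that
$\beta_i(\theta)=z_k$ if and only if
\begin{equation}\label{class}
F_i(\theta_i,v(z_k))\ge t_{k-1}\qquad\text{and}\qquad
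F_i(\theta_i,v(z_l))<t_{l-1}\ \text{ for all }l>k .
\end{equation}
Change variables from $\theta_i$ to $y=F_i(\theta_i,v(z_k))$. The second
condition in \eqref{class} becomes $y<T_k(\theta_{-i})$ for some $T_k\le t_k$.
For the top class it is void, and we set $T_{K_i}=1$. On cell $k$, the data
$y_i$ therefore have density
\[
\varphi(y)=\int g(y,\theta_{-i})\,\mathbf 1\{y<T_k(\theta_{-i})\}\,d\theta_{-i},
\]
where $g$ is $f/(\partial F_i/\partial\theta_i)$ evaluated at $v(z_k)$ and the
$\theta_i$ that corresponds to $y$. By richness there is $L\ge1$, depending
only on the environment, such that $1/L\le g\le L$ and $\ln g$ is $L$-Lipschitz
in $y$. Consequently
\begin{equation}\label{tilt}
\varphi(y')\le e^{L(y'-y)}\varphi(y)\qquad\text{for $y<y'$ in the same cell.}
\end{equation}
Consistency says that
\begin{equation}\label{cons}
\int_0^{\ell_k}x\,\varphi(z_k-x)\,dx=\int_0^{r_k}x\,\varphi(z_k+x)\,dx .
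\end{equation}
We have $\varphi(z_k)>0$, since otherwise \eqref{tilt} and \eqref{cons} would
make the class null. Comparing both integrands with $\varphi(z_k)$ gives
$\ell_k^2\le e^{L(\ell_k+r_k)}r_k^2$. As the cell widths sum to one,
\begin{equation}\label{mono}
\text{each term of }\ell_1,r_1,\dots,\ell_{K_i},r_{K_i}
\text{ is at least $e^{-L/2}$ times any earlier term.}
\end{equation}

\medskip
\noindent\emph{Step 6: part (a).} Existence follows from Step 1 and Theorem
\ref{T1}. Without loops, almost every game has a unique solution for a given
grid, so Step 5 applies to every locally CABEE. Now $F_i(\theta_i,v(x))$ does
not depend on $x$, so $T_k=t_k$ and $\ln\varphi$ is $L$-Lipschitz on each cell.
Hence \eqref{mono} also holds in reverse order. The $2K_i$ half-widths sum to
one, so $|y_i-\beta_i|\le e^{L/2}/(2K_i)$. The Nash expectations $b^*$ are
determined recursively, and
\[
|\beta_i-b_i^*|\le|\beta_i-y_i|+|F_i(\theta_i,\beta)-F_i(\theta_i,b^*)| .
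\]
Since $F_i$ is Lipschitz and depends only on earlier players, induction on $i$
proves (a).

\medskip
\noindent\emph{Step 7: geometric growth in part (b).} Take $\beta=\beta^1$ and
a component $\C$ that contains a loop. Let $h$ be the largest half-width of any
player in $\C$. We show that $h\ge h_0$ for some $h_0>0$ independent of $K$.

We first fix constants that depend only on the environment. Put $H=2e^{L/2}$.
Since $\partial_lF_j(0,b)=0$, there is $\eta\in(0,\frac14)$ such that, for
every $j$,
\begin{equation}\label{weak}
\sum_l|\partial_lF_j(\theta_j,b)|\le\frac1{4H}\quad\text{for all $b$, whenever }
\min_{b'}F_j(\theta_j,b')\le3\eta .
\end{equation}
Choose $\zeta\in(0,\frac14)$ such that $F_j(2\zeta,b)\le\eta$ for all $j$ and
$b$. Choose $c\in(0,1)$ such that $c\le\partial F_j/\partial\theta_j\le1/c$
everywhere, and such that $\partial_lF_j(\theta_j,\cdot)\ge c$ on every arc
$l\to j$ within $\C$ whenever $\theta_j\ge\zeta$ and
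$\min_{b'}F_j(\theta_j,b')\le3\eta$. This is possible because such $\theta_j$
lie in a compact subset of $(0,1)$. We may assume that $h\le c^n\zeta/(8n)$.

Let $M$ be the largest half-width of a cell that meets $[0,\eta]$, over all
players in $\C$, and let $i$ be a player who attains it. Consider any cell $k$
of player $i$ contained in $[2\eta,3\eta]$, and write $z,\ell,r$ for
$z_k,\ell_k,r_k$. Then $k<K_i$, $z_{k+1}=z+2r$, and $4M\le2Hr$ by \eqref{mono}.
Let $Q$ be the set of $\theta_{-i}$ with $\theta_j\in[\zeta,2\zeta]$ for all
$j\in\C\setminus\{i\}$. Its Lebesgue measure is at least $\zeta^n$.

\smallskip
\emph{On $Q$, the lower half of the cell is not truncated.} Let
$\theta_{-i}\in Q$ and $l>k$, and put $\Delta=\max_{j\in\C}[v_j(z_l)-v_j(z)]$.
For $j\in\C\setminus\{i\}$ we have $F_j\le\eta$, so $q_j$ moves $F_j$ by at
most $M$. By \eqref{weak}, $v_j(z_l)-v_j(z)\le\Delta/2+2M$. Hence
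\begin{equation}\label{lip}
\Delta\le\max\{z_l-z,\,4M\}\le H(z_l-z).
\end{equation}
At the $\theta_i$ for which $F_i(\theta_i,v(z))=z$, \eqref{weak} and
\eqref{lip} give
\[
F_i(\theta_i,v(z_l))\le z+\frac{z_l-z}4<\frac{z+z_l}2\le t_{l-1}.
\]
Thus $T_k>z$ on $Q$.

\smallskip
\emph{On a fixed fraction of $Q$, the top of the cell is truncated.} Take a
loop $i\to j\to\dots\to j'\to i$, where possibly $j=j'$, and put
\[
\delta(\theta_{-i})=v_{j'}(z+2r)-v_{j'}(z).
\]
By \eqref{lip}, $0\le\delta\le2Hr$ on $Q$. Fix all coordinates of
$\theta_{-i}\in Q$ except $\theta_j$, and write $w(\theta_j)=v_{j'}(z)$, a
nondecreasing function. Let $\sigma=2c^2r$, which is at most $\zeta/2$. Raising
$b_i$ by $2r$ raises $F_j$ by at least $2cr$ and lowers no other statistic in
$\C$. Raising $\theta_j$ by $\sigma$ raises $F_j$ by at most $2cr$ and changes
nothing else. Greatest fixed points are monotone in the map, so
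$\delta\ge w(\theta_j+\sigma)-w(\theta_j)$. Therefore
\[
\int_\zeta^{2\zeta}\delta\,d\theta_j\ \ge\
\int_{2\zeta}^{2\zeta+\sigma}w-\int_\zeta^{\zeta+\sigma}w\ \ge\
\sigma\big[w(2\zeta)-w(3\zeta/2)\big].
\]
When $\theta_j$ rises from $3\zeta/2$ to $2\zeta$, no coordinate of $v(z)$
falls, and $v_j(z)$ rises by at least $c\zeta/2-2h$. Each subsequent coordinate
on the path from $j$ to $j'$ rises by at least $c$ times the previous rise,
less $2h$. So
\[
w(2\zeta)-w(3\zeta/2)\ge c^n\zeta/2-2nh\ge c^n\zeta/4 .
\]
With $a=c^{n+2}/4$, the average of $\delta$ over $Q$ is thus at least $2ar$.
Since $\delta\le2Hr$, we have $\delta\ge ar$ on a set $Q'\subset Q$ of measure
at least $m_0=\zeta^na/(2H)$. For $\theta_{-i}\in Q'$ and
$y=F_i(\theta_i,v(z))$ in the cell, we have $\theta_i>2\zeta$, and so
$F_i(\theta_i,v(z+2r))\ge y+car$. By \eqref{class}, $T_k\le t_k-car$ on $Q'$.

\smallskip
\emph{The cells grow.} The set $Q'$ contributes at least $m_0/L$ to
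$\varphi(z)\le L$, and nothing to $\varphi(y)$ for $y\in(t_k-car,t_k)$. For
such $y$,
\[
\varphi(y)\le e^{Lr}\big(1-m_0/L^2\big)\varphi(z).
\]
Use this in \eqref{cons}, together with \eqref{tilt} on the rest of the cell.
Since $\int_{(1-ca)r}^rx\,dx\ge car^2/2$, we obtain
\[
\ell^2\le e^{2Lh}\big(1-cam_0/L^2\big)\,r^2 .
\]
So there is a constant $\rho<1$ such that, when $h$ is below a constant,
$r_{k-1}=\ell_k\le\rho\,r_k$ for every cell of player $i$ contained in
$[2\eta,3\eta]$. These cells are consecutive, so their total width is at most
$2h/(1-\rho)$. It is also at least $\eta-4h$. This is impossible for small $h$,
which proves that $h\ge h_0$.

\medskip
\noindent\emph{Step 8: errors persist.} Let $i$ now be a player with a
half-width of at least $h_0$. By \eqref{mono}, $r_{K_i}\ge e^{-L/2}h_0$. On the
top cell $\varphi\ge1/L$, because $T_{K_i}=1$. Hence
\[
E(y_i-\beta_i)^2\ge\frac{r_{K_i}^3}{3L}\ge\frac{e^{-3L/2}h_0^3}{3L}.
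\]
For Nash expectations $b^*$ we have
$|y_i-\beta_i|\le|F_i(\theta_i,\beta)-F_i(\theta_i,b^*)|+|b_i^*-\beta_i|$,
which is at most a constant times $\|\beta-b^*\|$. This gives the second bound
in (b). \textbf{Q.E.D.}

\bigskip
\noindent\textbf{Proof of Theorem \ref{T3}.}

\medskip
\noindent\emph{Step 1: reciprocity implies existence.} Treat the components in
turn. The expectations of earlier components are fixed functions of $\omega$,
which we absorb into $F$. It thus suffices to consider a single component. The
field $(d_iF_i(\omega,\cdot))_i$ has a symmetric Jacobian, so it is the
gradient of
\[
\Phi(\omega,b)=\int_0^1\sum_id_ib_iF_i(\omega,tb)\,dt .
\]
This function is bounded, measurable in $\omega$ and continuous in $b$. Since
$F_i$ does not depend on $b_i$, the following holds, in fact with equality:
\begin{equation}\label{pot}
\Phi(\omega,b_i',b_{-i})-\Phi(\omega,b)\ge d_iF_i(\omega,b)(b_i'-b_i).
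\end{equation}
Let $\Psi(\omega,b)=\Phi(\omega,b)-\frac12\sum_id_ib_i^2$. With the notation of
the proof of Theorem \ref{T1}, the function
$z\mapsto E\max_\kappa\Psi(\omega,z_\kappa)$ is continuous on the compact set
$\mathcal Z$. Take a maximizer $z$, and let $\beta(\omega)=z_\kappa$ for the
first $\kappa$ that attains the inner maximum. Then $\beta$ maximizes $E\Psi$
among profiles in which each player $i$ has at most $K_i$ values. For any
$\gamma:\Omega\to X$ with at most $K_i$ values, \eqref{pot} gives
\[
0\ge E\big[\Psi(\omega,\gamma,\beta_{-i})-\Psi(\omega,\beta)\big]
\ge\frac{d_i}2\Big[E(y_i-\beta_i)^2-E(y_i-\gamma)^2\Big].
\]
So $\beta_i$ is globally clustered.

\medskip
\noindent\emph{Step 2: a cycle of binary choices.} Suppose $\G$ is not
reciprocal. A \emph{test} $e$ from $j$ to $i$, two players in the same
component, consists of a map $G^e\in\G$ and a point $b^e$ such that
$a_e\equiv\partial_jG_i^e(b^e)\ne0$. Put $a_e'=\partial_iG_j^e(b^e)$. If
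$a_e'\ne0$, the same map and point form the \emph{reversed} test from $i$ to
$j$.

We claim that there are a set $\Lambda$ of $m\ge2$ players, a list of $m$ tests
among them with each player involved in exactly two, and weights $w_e\ne0$,
with the following property. For $s\in\{-1,1\}^\Lambda$, let
\[
h_i(s)=\sum_{e\text{ involving }i}w_e\,\partial_{j(e)}G_i^e(b^e)\,s_{j(e)},
\]
where $j(e)$ is the other player in $e$. Then
\begin{equation}\label{cyc}
\text{for every $s$ there is $i\in\Lambda$ with }s_ih_i(s)<0 .
\end{equation}
If some test has $a_ea_e'<0$, two copies of it with weight 1 will do.

Otherwise $a_ea_e'\ge0$ for all tests. We show that some loop of tests has
$\prod|a_e|>\prod|a_e'|$. Suppose not. Every test lies on a loop of tests, so
all $a_e'\ne0$. Reversing loops then shows that the positive ratios $a_e/a_e'$
have product one along every loop. Applied to one test and the reversal of
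another on the same arc, this shows that the ratio depends only on the arc. Its
product along every closed walk is one, so on the arc $j\to i$ it equals
$d_j/d_i$ for some positive weights $d$. This is reciprocity, a contradiction.

Number the players and tests on such a loop modulo $m$, so that test $k$ goes
from $k$ to $k+1$. Choose $\alpha_k>|a_k'|$ with $\prod\alpha_k=\prod|a_k|$,
and set $|w_1|=1$ and $|w_{k+1}|=|w_ka_k|/\alpha_{k+1}$. This is consistent
around the loop, and $|w_ka_k|>|w_{k+1}a_{k+1}'|$. Hence
\[
h_{k+1}(s)=w_ka_ks_k+w_{k+1}a_{k+1}'s_{k+2}
\]
has the strict sign of $w_ka_ks_k$. Choose the signs of the weights so that
$\prod w_ka_k<0$. Then $\prod_is_ih_i(s)<0$, which proves \eqref{cyc}.

The inequalities in \eqref{cyc} are strict and finitely many. After a small
perturbation we may therefore assume that the points $b^e$ are interior and
that, for every player $l$, the $m$ coordinates $b_l^e$ are distinct.

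\medskip
\noindent\emph{Step 3: the environment.} For each test $e$ between $i$ and $j$,
choose $\tau_{ie},\tau_{je}\in\{-1,1\}$ whose product is the sign of $w_e$. For
each $i\in\Lambda$, label one of his tests $\chi_{ie}=1$ and the other
$\chi_{ie}=-1$. Given a small $\delta>0$, define a distribution $\nu_l$ for
each player $l$ as follows.
\begin{itemize}
\item If test $e$ does not involve $l$, put mass $1/m$ on $x_l^e\equiv b_l^e$.
\item If it does, put mass $1/(2m)$ on each point of the \emph{pair}
$x_l^e\equiv b_l^e+\chi_{le}\tau_{le}\delta$ and
$b_l^e-3\chi_{le}\tau_{le}\delta$. The mean of the pair is
$b_l^e-\chi_{le}\tau_{le}\delta$.
\end{itemize}
Let $K_l=m+1$ for $l\in\Lambda$ and $K_l=m$ otherwise.

Start from the games $x$ drawn from $\nu_1\times\dots\times\nu_n$, with
$F(x,b)=x$. From each game $x^e=(x_l^e)_l$, split off a new game $\omega_e$
with probability $p_0|w_e|$, where $p_0>0$ is fixed so that these probabilities
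are below $(2m)^{-n}$. Set
\[
F(\omega_e,b)=x^e+\mu\big[G^e(b)-G^e(b^e)\big].
\]
For small $\delta$ and $\mu$ this is an environment built from $\G$. Let
$x_l(\omega)$ denote the data of player $l$ when $\mu=0$. Their distribution is
$\nu_l$.

\medskip
\noindent\emph{Step 4: there is no equilibrium.} Let $\mu=0$ first. A player
outside $\Lambda$ has $m$ data values and $m$ classes, so his optimal partition
is unique. A player $i\in\Lambda$ has $m+2$ values and $m+1$ classes. By Lemma
\ref{L1} he merges exactly two values. For small $\delta$ he merges one of his
two pairs, and the two options are equally good. Denote by $s_i\in\{-1,1\}$ the
partition that keeps apart the pair with $\chi_{ie}=s_i$. His expectation in
game $\omega_e$ is then $b_i^e+\tau_{ie}s_i\delta$ if $e$ involves him. Any
player $l$ not involved in $e$ expects $b_l^e$.

Now fix $\delta$ and let $\mu>0$ be small. Whatever the expectations,
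$y_l=x_l+O(\mu)$. As there are finitely many partitions, only those just
described can be optimal. A globally CABEE therefore determines a vector $s$,
and its expectations differ from the above by $O(\mu)$. For a test $e$ between
$i$ and $j$,
\[
y_i(\omega_e)-x_i(\omega_e)=
\mu\delta\big[\tau_{je}s_j\,\partial_jG_i^e(b^e)+o(1)\big]+O(\mu^2),
\]
where $o(1)$ does not depend on $\mu$ and vanishes as $\delta\to0$.

Let $P^+$ and $P^-$ be the conditional expectation operators of the two
partitions of player $i$, and let $V^\pm=Ey_i^2-E(P^\pm y_i)^2$ be their
prediction errors. Since $E(P^+x_i)^2=E(P^-x_i)^2$,
\[
V^--V^+=2E\big[(P^+x_i-P^-x_i)(y_i-x_i)\big]+O(\mu^2).
\]
The factor $y_i-x_i$ vanishes outside the games $\omega_e$. In $\omega_e$, the
factor $P^+x_i-P^-x_i$ equals $2\tau_{ie}\delta$ if $e$ involves $i$, and zero
otherwise. As $|w_e|\tau_{ie}\tau_{je}=w_e$,
\[
V^--V^+=4p_0\,\mu\delta^2\big[h_i(s)+o(1)\big]+O(\mu^2).
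\]
Global clustering requires $s_i(V^--V^+)\ge0$ for every $i\in\Lambda$. Taking
first $\delta$ and then $\mu$ small enough, this contradicts \eqref{cyc} for
each of the finitely many $s$. \textbf{Q.E.D.}

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alonso, R., W. Dessein and N. Matouschek (2008). When does coordination
require centralization? \emph{American Economic Review} 98, 145--179.
\item Aracena, J. (2008). Maximum number of fixed points in regulatory Boolean
networks. \emph{Bulletin of Mathematical Biology} 70, 1398--1409.
\item Branch, W. and G. Evans (2006). Intrinsic heterogeneity in expectation
formation. \emph{Journal of Economic Theory} 127, 264--295.
\item Dubey, P., O. Haimanko and A. Zapechelnyuk (2006). Strategic complements
and substitutes, and potential games. \emph{Games and Economic Behavior} 54,
77--94.
\item Dvoretzky, A., A. Wald and J. Wolfowitz (1951). Relations among certain
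ranges of vector measures. \emph{Pacific Journal of Mathematics} 1, 59--74.
\item Gopalakrishnan, R., J. Marden and A. Wierman (2014). Potential games are
necessary to ensure pure Nash equilibria in cost sharing games.
\emph{Mathematics of Operations Research} 39, 1252--1296.
\item Harary, F. (1953). On the notion of balance of a signed graph.
\emph{Michigan Mathematical Journal} 2, 143--146.
\item Hellwig, C. and L. Veldkamp (2009). Knowing what others know:
coordination motives in information acquisition. \emph{Review of Economic
Studies} 76, 223--251.
\item Jehiel, P. (2005). Analogy-based expectation equilibrium. \emph{Journal
of Economic Theory} 123, 81--104.
\item Jehiel, P. and G. Weber (2025). Endogenous clustering and analogy-based
expectation equilibrium. \emph{Review of Economic Studies},
doi:10.1093/restud/rdaf054; arXiv:2505.13022.
\item Kleer, P. and G. Sch\"afer (2020). Topological price of anarchy bounds
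for clustering games on networks. arXiv:2011.09717.
\item Mani, A., L. Varshney and A. Pentland (2020). Quantization games on
social networks and language evolution. arXiv:2006.00584.
\item Monderer, D. and L. Shapley (1996). Potential games. \emph{Games and
Economic Behavior} 14, 124--143.
\item Richard, A. (2010). Negative circuits and sustained oscillations in
asynchronous automata networks. \emph{Advances in Applied Mathematics} 44,
378--392.
\item Spiegler, R. and S. Waizmann (2026). Cross-validation equilibrium.
arXiv:2606.12571.
\item Tamer, E. (2003). Incomplete simultaneous discrete response model with
multiple equilibria. \emph{Review of Economic Studies} 70, 147--165.
\item Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its
applications. \emph{Pacific Journal of Mathematics} 5, 285--309.
\item Thomas, R. (1981). On the relation between the logical structure of
systems and their ability to generate multiple steady states or sustained
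oscillations. \emph{Springer Series in Synergetics} 9, 180--193.
\item Vives, X. (1990). Nash equilibrium with strategic complementarities.
\emph{Journal of Mathematical Economics} 19, 305--321.
\item Volpe, O. (2026). Discrete choice with generalized social interactions.
arXiv:2610.27324.
\end{list}

\end{document}
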